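# Global stability in infinite-dimensional compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coherence-based theorems in compressed sensing recover one fixed $r$-sparse signal from about $r\log N$ random samples. We ask how many samples are needed to recover, stably and simultaneously, all signals concentrated on a fixed set $\Delta$ of $r$ coefficients. The set is unknown to the decoder. Adcock and Hansen singled out this property, global stability, as one that might be hard to obtain.

Let $U$ be an isometry whose first $N$ rows satisfy the strong balancing property and have normalized coherence $\mu$. We prove that
$$m\gtrsim \mu r\big(\log N+\log^{3/2}(\mu r)\big)$$
of these rows, chosen uniformly at random, make $l^1$ minimization globally stable with high probability. For $\mu=1$ and $N\ge r^2$ this order is sharp in the worst case over $U$, and no other decoder avoids the exponent $3/2$. That exponent is caused by the coefficients beyond the balanced range. In the semi-infinite model, and for bounded orthonormal systems in dimension $M$, we show that $\mu r\log(\mu M)\sqrt{\log\log(\mu r)}$ samples suffice, up to a constant. The last factor is not needed once $M\ge(\mu r)^{\log\log(\mu r)}$.

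## 1 Introduction

There are two kinds of recovery theorem in compressed sensing (CS). Theorems based on the Restricted Isometry Property (RIP) apply to all sparse signals at once and give optimal error bounds, but for structured measurements they require extra logarithmic factors in the number of samples. RIPless theorems need only one logarithm. However, they apply to a single signal, fixed before the samples are drawn, and their error bounds are weaker.

The infinite-dimensional theory of Adcock and Hansen [1] is of the second kind. There a signal is represented by its coefficients $x\in l^1(\mathbb N)$, and its samples are the entries of $Ux$ for an isometry $U$ of $l^2(\mathbb N)$. One observes the entries indexed by a random set $\Omega\subset\{1,\dots,N\}$ of size $m$, and solves
$$\min_{\xi\in l^1(\mathbb N)}\|\xi\|_{l^1}\quad\text{subject to}\quad P_\Omega U\xi=P_\Omega Ux. \tag{1.1}$$
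The bandwidth $N$ is selected by a *balancing property*.

In [1, §10.1] a distinction is drawn between *local* stability of (1.1), at one signal, and *global* stability, over all signals with a given support $\Delta$. The second is shown there to be almost equivalent to recovering every sign pattern on $\Delta$. It is then set aside as possibly too strict, and the main theorems of [1] are local.

Global stability is what one needs when the coefficient values, the nonsparse part or the noise may depend on the sampling pattern. It is also needed when one pattern must serve arbitrarily many signals with a common support. The purpose of this paper is to determine its cost. The following is a summary, and precise statements are in §4.

**Theorem 1.1.** *Let $U=(u_{ij})$ be an isometry, let $|\Delta|=r\ge3$, and put $\mu=\max\{1,N\sup|u_{ij}|^2\}$. Suppose that $N$ is balanced for $\Delta$, which holds under the strong balancing property of [1]. Let $\Omega\subset\{1,\dots,N\}$ be uniformly random of size*
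$$m\ge C\mu r\big(\log(N/\epsilon)+\log^{3/2}(\mu r)\big).$$
*Then, with probability at least $1-\epsilon$, for every $x\in l^1(\mathbb N)$ every minimizer of (1.1) satisfies*
$$\|\xi-x\|_{l^1}\le5\|P_\Delta^\perp x\|_{l^1}.$$
*Conversely, let $r$ be a large power of two and $N\ge r^2$ a power of two. There are a unitary $U$ with $\mu=1$ and a set $\Delta$ satisfying these hypotheses for which the following holds. If $m\le cr(\log N+\log^{3/2}r)$, then with probability at least $1-r^{-c}$ some $x$ supported in $\Delta$ is not the unique minimizer of (1.1).*

For $\mu=1$ and $N=r^2$, the worst-case orders of $m$ are therefore as follows.

| Signals to be recovered | Number of samples |
|---|---|
| One signal [1, 7] | $r\log r$ |
| All signals on a fixed support, finite dimensions (Theorem 4.4) | between $r\log r$ and $r\log r\sqrt{\log\log r}$ |
| All signals on a fixed support, infinite dimensions (Theorems 4.1, 4.2) | $r\log^{3/2}r$ |
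| All $r$-sparse signals [3] | at least $r\log^2r$ |

### 1.1 Relation to other work and contributions of the paper

Recovery of one signal from $r\log N$ samples goes back to Candès, Romberg and Tao [8]. It was extended to general incoherent systems by Candès and Plan [7] and to infinite dimensions in [1], in both cases by the golfing scheme of Gross [11].

At this sampling rate, the standard bound for constrained $l^1$ minimization with noise level $\eta$ is $C(\|P_\Delta^\perp x\|_{l^1}+\sqrt r\eta)$. It controls the $l^2$ error for a fixed $x$ [9, Theorem 12.22]; see also [2]. The bound in [1] carries a further factor $N/m$. The weak RIP of [7] gives better bounds for the LASSO, still for one signal and with polylogarithmic losses. We obtain the bound $C(\|P_\Delta^\perp x\|_{l^1}+\sqrt r\eta)$ for the $l^1$ error, for all $x$ and all noise vectors at once. This is the $l^1$ bound that the RIP would give.

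For bounded orthonormal systems, the RIP is known to hold with about $r\log^2r\log N$ samples [4, 13], improving on [17]. Results with a single logarithm are available under small-ball or moment assumptions [14, 16], but Fourier and Walsh samples do not satisfy these with uniform constants.

Our proofs use three classical tools from learning theory: ghost samples [18], a PAC-Bayesian change of measure [15], and the $p$-norm perceptron [10, 12]. Zhang [19] used mistake bounds to estimate covering numbers. More recently, Burstein, Iosevich and Krause [5, 6] applied entropic descent and hierarchical online compression to bounded orthonormal systems, and Proposition 6.2 below is in the same spirit. The main new ingredients are the covering argument of §6.5 and the example of §7.

## 2 Why do we need a new approach?

There are two obvious routes to global stability, and neither gives Theorem 1.1.

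The first is to apply a local theorem to every sign pattern. There are exponentially many patterns in $r$, so a union bound leads to at least $r^2$ samples.

The second is to prove a statement that is uniform over supports. For randomly subsampled Walsh matrices, any such statement needs $r\log r\log(N/r)$ samples in a range of parameters that includes $N=r^2$ [3]. At our sampling rates the measurement matrix can have sparse vectors in its kernel. We must therefore show that such vectors, although they exist, are only weakly correlated with a support that was fixed in advance.

## 3 Notation and definitions

### 3.1 Notation

We write $\|\cdot\|$ for the $l^2$ norm and the associated operator norm. The coordinate projection onto a set $\Delta$ is $P_\Delta$, with $P_\Delta^\perp=I-P_\Delta$ and $P_N=P_{\{1,\dots,N\}}$. The supremum of the $l^2$ norms of the rows of a matrix is $\|\cdot\|_{\rm mr}$. We put
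$$\upsilon(U)=\sup_{i,j}|u_{ij}|,\qquad \mu=\max\{1,N\upsilon(U)^2\}.$$
Throughout, $r=|\Delta|\ge3$ and $0<\epsilon<1$. The letters $c,C$ and the symbol $\lesssim$ refer to universal constants.

### 3.2 Key definitions

**Definition 3.1.** The bandwidth $N$ is *balanced for $\Delta$* if
$$\|P_\Delta U^*P_NUP_\Delta-P_\Delta\|\le\frac14,\qquad \|P_\Delta^\perp U^*P_NUP_\Delta\|_{\rm mr}\le\frac1{8\sqrt r}. \tag{3.1}$$
For $\Delta\subset\{1,\dots,M\}$, it is *balanced for $(\Delta,M)$* if
$$\|P_MU^*P_NUP_M-P_M\|\le\frac14,\qquad \|P_MP_\Delta^\perp U^*P_NUP_\Delta\|_{\rm mr}\le\frac1{8\sqrt r}. \tag{3.2}$$

These conditions follow respectively from the strong and the weak balancing property of [1, Definition 6.1].

We allow noisy data $y$ with $\sqrt{N/m}\,\|P_\Omega Ux-y\|\le\eta$, and consider
$$\min_{\xi\in l^1(\mathbb N)}\|\xi\|_{l^1}\quad\text{subject to}\quad\sqrt{N/m}\,\|P_\Omega U\xi-y\|\le\eta. \tag{3.3}$$

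**Definition 3.2.** Recovery is *globally stable on $\Delta$* if, for all $x\in l^1(\mathbb N)$, all $\eta\ge0$ and all such $y$, every minimizer of (3.3) satisfies
$$\|\xi-x\|_{l^1}\le5\|P_\Delta^\perp x\|_{l^1}+C\sqrt r\,\eta,\qquad \|P_\Delta(\xi-x)\|\le\frac{2\|P_\Delta^\perp x\|_{l^1}}{\sqrt r}+C\eta. \tag{3.4}$$
In the *semi-infinite model*, both $x$ and $\xi$ are restricted to have support in $\{1,\dots,M\}$.

In particular, every $x$ supported in $\Delta$ is recovered exactly from exact data. The property also implies global linear stability in the sense of [1, Definition 10.1].

## 4 Main results

In Theorems 4.1 and 4.3, and in Theorem 4.2(i), $\Omega$ is a uniformly random subset of $\{1,\dots,N\}$ of size $m\le N$.

### 4.1 The fully infinite-dimensional model

**Theorem 4.1.** *Let $U$ be an isometry and let $N$ be balanced for $\Delta$. If*
$$m\ge C\mu r\big(\log(N/\epsilon)+\log^{3/2}(\mu r)\big), \tag{4.1}$$
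*then recovery is globally stable on $\Delta$ with probability at least $1-\epsilon$.*

Both terms in (4.1) are needed.

**Theorem 4.2.** *Let $T\ge1$. Let $r$ be a power of two that is sufficiently large in terms of $T$, let $N\ge r^2$ be a power of two, and let $\Delta=\{1,\dots,r\}$. There are unitary operators $U_1,U_2$ on $l^2(\mathbb N)$, with $\upsilon(U_i)=N^{-1/2}$ and with both left-hand sides in (3.1) equal to zero, that have the following properties.*

*(i) If $m\le cT^{-1}r\log^{3/2}r$, then with probability at least $1-r^{-c}$ there are $x$ supported in $\Delta$ and $x'$ supported outside $\Delta$ such that*
$$P_\Omega U_1x=P_\Omega U_1x',\qquad \|x\|_{l^1}>T\|x'\|_{l^1}.$$

*(ii) If $\Omega\subset\{1,\dots,N\}$ is any set with $|\Omega|<r\log_2(N/r)$, there are $x\ne0$ supported in $\Delta$ and $x'$ supported outside $\Delta$ such that $P_\Omega U_2x=P_\Omega U_2x'$ and $\|x\|_{l^1}=\|x'\|_{l^1}$.*

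Theorem 1.1 follows from these two results with $T=1$.

**Remark 4.1.** Part (i) applies to every decoder, even one that knows $\Delta$. A decoder whose $l^1$ error is at most $T\|P_\Delta^\perp z\|_{l^1}$ for every signal $z$ must return $x$ from the samples of $x$. It then violates the bound for $x'$. On the other hand, $P_NU_1$ has at most $17N^2$ nonzero columns. Hence [1, Theorem 7.3] recovers each individual signal on $\Delta$ from $O(r\log N)$ samples, at any fixed confidence level.

### 4.2 The semi-infinite dimensional model

When every column entering the optimization is balanced, the exponent $3/2$ disappears.

**Theorem 4.3.** *Let $U$ be an isometry and let $N$ be balanced for $(\Delta,M)$. If*
$$m\ge C\mu r\Big(\log(\mu M/\epsilon)+\sqrt{\log(\mu M/\epsilon)\,\log(\mu r)\,\log\log(\mu r)}\Big), \tag{4.2}$$
*then recovery in the semi-infinite model is globally stable on $\Delta$ with probability at least $1-\epsilon$.*

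### 4.3 A theorem on finite-dimensional CS

**Theorem 4.4.** *Let $a\in\mathbb C^M$ be a random vector with $\mathbb E\,aa^*=I$ and $\|a\|_{l^\infty}^2\le\mu$. Let the rows of $A$ be $m$ independent copies of $a/\sqrt m$, and fix $\Delta\subset\{1,\dots,M\}$. If (4.2) holds, then with probability at least $1-\epsilon$ the following is true. For all $x,y,\eta$ with $\|Ax-y\|\le\eta$, every minimizer of $\|\xi\|_{l^1}$ subject to $\|A\xi-y\|\le\eta$ satisfies (3.4).*

**Remark 4.2.** If $M\ge(\mu r)^{\log\log(\mu r)}$, then (4.2) reduces to $m\ge C\mu r\log(\mu M/\epsilon)$. In general it exceeds this by a factor of order at most $\sqrt{\log\log(\mu r)}$. We do not know whether that factor can be removed. Note also that the $l^2$ estimate in (3.4) concerns the coefficients in $\Delta$ only.

## 5 Stability analysis

### 5.1 The key result

Let $(X,\nu)$ be a probability space, $J$ a finite or countable set, and $a:X\to l^2(J)$ a measurable map. Put $F_h=\sum_jh_ja_j$, and define the positive operator $G$ by $\langle Gh,h\rangle=\int|F_h|^2d\nu$. Assume that, for some $\mu,D\ge1$ and all $x\in X$,
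$$\|a(x)\|_{l^\infty}^2\le\mu,\qquad\|a(x)\|^2\le\mu D,\qquad G\le I. \tag{5.1}$$

A *sample of size $m$* is a finite family of independent random points $x_i$, each of which either lies in $X$ or is absent, such that the expected number of points in any measurable set $S$ is $m\nu(S)$. This includes both i.i.d. and Bernoulli sampling. We write
$$\|h\|_m^2=\frac1m\sum_i|F_h(x_i)|^2,$$
where absent points contribute zero.

**Theorem 5.1.** *Assume (5.1). Fix a finite set $\Delta\subset J$ and a number $k\ge\max\{16,\mu|\Delta|\}$, and put $\lambda=\log(kD/\epsilon)$. Suppose that either*

*(a) $m\ge Ck(\lambda+\log^{3/2}k)$, or*

*(b) $G\ge I/2$ and $m\ge Ck\big(\lambda+\sqrt{\lambda\log k\log\log k}\big)$.*

*Then, with probability at least $1-\epsilon$,*
$$\|P_\Delta Gh\|\le C\|h\|_m+\sqrt{\mu/k}\,\|h\|_{l^1}\qquad\text{for all }h\in l^1(J). \tag{5.2}$$

### 5.2 Proofs of Theorems 4.1, 4.3 and 4.4

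For Theorem 4.1, let $\nu$ be uniform on $\{1,\dots,N\}$ and put $a_j(i)=\sqrt Nu_{ij}$. Then $G=U^*P_NU$, and (5.1) holds with $D=N$.

Select each index independently with probability $m/(2N)$. Except with probability $e^{-m/6}\le\epsilon/2$, the resulting set has at most $m$ elements, so it can be coupled to lie inside $\Omega$. Apply Theorem 5.1(a) to this sample, with $k=64\mu r$ and failure probability $\epsilon/2$. Writing $A=\sqrt{N/m}\,P_\Omega U$, we obtain
$$\|P_\Delta Gh\|\le C\|Ah\|+\frac{\|h\|_{l^1}}{8\sqrt r}.$$
By (3.1), the left-hand side is at least $\frac34\|P_\Delta h\|-\|P_\Delta^\perp h\|_{l^1}/(8\sqrt r)$. Since $\|P_\Delta h\|_{l^1}\le\sqrt r\|P_\Delta h\|$, it follows that
$$\|P_\Delta h\|\le\frac{2}{5\sqrt r}\|P_\Delta^\perp h\|_{l^1}+C\|Ah\|. \tag{5.3}$$

This is a robust null space property relative to $\Delta$, and the rest is standard [9, Chapter 4]. Take $h=\xi-x$, so that $\|Ah\|\le2\eta$. The inequality $\|\xi\|_{l^1}\le\|x\|_{l^1}$ gives
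$$\|P_\Delta^\perp h\|_{l^1}\le\|P_\Delta h\|_{l^1}+2\|P_\Delta^\perp x\|_{l^1}.$$
Together with (5.3), this yields $\|P_\Delta^\perp h\|_{l^1}\le\frac{10}3\|P_\Delta^\perp x\|_{l^1}+C\sqrt r\eta$. Substituting back into (5.3) proves (3.4).

For Theorem 4.3, restrict to $J=\{1,\dots,M\}$ and take $D=M$. Then $G\ge\frac34I$ by (3.2), so case (b) applies and the same argument works. For Theorem 4.4, use case (b) with $G=I$ and i.i.d. sampling. $\square$

## 6 Proof of the key result

### 6.1 The idea

If (5.2) fails, there is a function $F=F_h$ that is small on the sample and has correlation one with a function $f$ whose coefficients lie in $\Delta$. A random sample cannot avoid a large set that has a short description. We therefore try to describe the set where $F$ is large, using $f$ to help.

Consider the region where $|F|/|f|$ is about $Q$. Describing it through $f$ will show that it contributes roughly at most $Qk\log k/m$ to the correlation. This is effective for small $Q$.

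For large $Q$ we describe $F$ itself, by an online learning procedure. Its examples are *averages* of $a(x)$ over small sets supplied by the fixed system $\{a_j\}_{j\in\Delta}$. Bessel's inequality bounds the $l^2$ norms of these averages, which reduces the number of examples needed. The main contribution is then about $qk\log k/(Qm)$, where $q$ is of order $\log k$ in case (a) and $\log\log k$ in case (b). The two estimates meet at $Q=\sqrt q$, which explains the square roots in our theorems.

### 6.2 Reductions and a mistake bound

We may work over the reals. Indeed, replace $X$ by $X\times\{1,2\}$, replace $F_h$ by $\sqrt2\,\mathrm{Re}\,F_h$ or $\sqrt2\,\mathrm{Im}\,F_h$ according to a fair coin, and identify $h$ with $(\mathrm{Re}\,h,\mathrm{Im}\,h)$. This preserves the quadratic form of $G$ and doubles $\mu$ and $|\Delta|$. It increases $\|h\|_m$ and $\|h\|_{l^1}$ by a factor of at most $\sqrt2$. The real statement with $4k$ in place of $k$ gives (5.2).

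Let $\delta>0$ be a small universal constant, chosen at the end. Increasing $k$ by a bounded factor, we assume $k\ge1/\delta$. Put
$$\omega=k\lambda/m,\qquad\kappa=k\log k/m.$$
Taking $C$ large in (a) or (b), we have $\kappa\le\omega\le\delta$.

Let $\mathcal C$ be the countable set of multiples $h$ of finitely supported rational vectors that satisfy
$$\|P_\Delta Gh\|=1,\qquad\|h\|_{l^1}\le\sqrt{k/\mu}.$$
Call $h\in\mathcal C$ *hidden* if $\|h\|_m^2\le\delta$. By continuity and homogeneity, (5.2) holds with $C=\delta^{-1/2}$ if no element of $\mathcal C$ is hidden.

For $h\in\mathcal C$ write $\sigma=P_\Delta Gh$, $f=F_\sigma$ and $F=F_h$. Also write $a_\Delta=P_\Delta a$. Then
$$\|\sigma\|=1,\quad\int f^2d\nu\le1,\quad\int fF\,d\nu=1,\quad|F|\le\sqrt k,\quad\|a_\Delta(x)\|^2\le k. \tag{6.1}$$

Let $t_\ell=2^{-\ell}\sqrt k$ for $1\le\ell\le L$, where $L$ is the least index with $t_L\le1/8$. We shall use repeatedly that
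$$\sum_\ell t_\ell^2\le k/3,\qquad\sum_{\ell:\,t_\ell\le y}t_\ell^2\le\tfrac43y^2.$$
For $Q\ge1$ define
$$\mathcal E(Q)=\int F^2\,\mathbf 1\{t_L<|F|\le Q|f|\}\,d\nu.$$
Every point with $|F|>t_L$ satisfies $t_\ell<|F|\le2t_\ell$ for some $\ell$. Hence
$$\sum_\ell t_\ell^2\,\nu\big(|F|>t_\ell,\ |f|>t_\ell/Q\big)\ge\mathcal E(Q)/4. \tag{6.2}$$

Next we recall the $p$-norm perceptron [10, 12]. Let $q\ge2$ and $1/p+1/q=1$. The function $\Phi(\theta)=\frac12\|\theta\|_{l^q}^2$ satisfies the standard smoothness inequality
$$\Phi(\theta+z)\le\Phi(\theta)+\langle\nabla\Phi(\theta),z\rangle+\tfrac{q-1}2\|z\|_{l^q}^2.$$
A *$(q,R)$-learner* has a state $\theta$, initially zero, and an estimate $\hat u=\nabla\Phi(\theta)\in l^p$. A *correction of size $t$ along $z$* replaces $\theta$ by $\theta+tz/(qR^2)$. It is *valid* for a target $u$ if
$$\|z\|_{l^q}\le R,\qquad\langle z,u-\hat u\rangle\ge t.$$

**Lemma 6.1.** *In any sequence of corrections that are valid for $u$, the squared sizes sum to at most $qR^2\|u\|_{l^p}^2$.*

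*Proof.* The quantity $\Phi(\theta)-\langle\theta,u\rangle+\frac12\|u\|_{l^p}^2$ is nonnegative and initially equals $\frac12\|u\|_{l^p}^2$. A valid correction of size $t$ decreases it by at least $t^2/(2qR^2)$. $\square$

The *point learner* is the learner with $q=\lambda$ and $R=e\sqrt\mu$. By (5.1), $\|a(x)\|_{l^\lambda}\le\sqrt\mu D^{1/\lambda}\le R$. So whenever $|F(x)-F_{\hat u}(x)|\ge t$, a correction of size $t$ along one of $\pm a(x)$ is valid for $h$. For $h\in\mathcal C$, Lemma 6.1 gives
$$\sum(\text{size})^2\le e^2k\lambda=e^2\omega m. \tag{6.3}$$

### 6.3 Guided explorations

We now make precise what a short description is.

An *exploration* is a randomized procedure that has no access to $h$ or to the sample. It makes a sequence of random draws, each from a distribution determined by the earlier draws. It runs in phases $\ell=1,\dots,L$, and outputs a measurable set $S_\ell\subset X$ at the end of phase $\ell$. It is allowed to abort or to run forever.

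A *guide* knows $h$. Before each draw, the guide may condition that draw on an event of probability $\pi>0$, at a *cost* of $\log(1/\pi)$. For example, fixing a fair bit costs $\log2$. Let $I_\ell$ be the cost incurred in phase $\ell$, and let $I_{\le\ell}=I_1+\dots+I_\ell$. Then $\sum t_\ell^2I_{\le\ell}\le\frac43\sum t_\ell^2I_\ell$.

On its support, the guided law of the first $\ell$ phases has density $e^{I_{\le\ell}}$ with respect to the unguided law. Thus, for any nonnegative function $Z$ of these phases, taken to be zero on incomplete runs,
$$\mathbb E_{\rm guided}\big[e^{-I_{\le\ell}}Z\big]\le\mathbb E_{\rm unguided}[Z]. \tag{6.4}$$

We say that an exploration *$(B,V,E)$-covers* $h$ if there is a guide under which, almost surely, all phases are completed and
$$\sum_\ell t_\ell^2I_\ell\le B,\qquad\sum_\ell t_\ell^2\nu(S_\ell)\le V,\qquad\sum_\ell t_\ell^2\nu\big(S_\ell\cap\{|F|>t_\ell\}\big)\ge E.$$

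**Proposition 6.2.** *Fix an exploration, numbers $B,V\ge0$, and a number*
$$E\ge C\big(\delta+B/m+\omega\log(e+V/\omega)\big). \tag{6.5}$$
*With probability at least $1-\epsilon/k$, the exploration $(B,V,E)$-covers no hidden vector.*

*Proof.* Let $\mathcal B$ be the event that it covers some hidden vector. On $\mathcal B$, choose the first such $h$ in an enumeration of $\mathcal C$, and run its guide.

**Step I (a ghost sample).** Let $(x_i')$ be an independent copy of the sample. Conditionally on the sample and the run, Chebyshev's and Markov's inequalities show that, with probability at least $1/2$,
$$\sum_\ell t_\ell^2\,\#\{i:x_i'\in S_\ell,\ |F(x_i')|>t_\ell\}\ge\frac{mE}2,\qquad\sum_\ell t_\ell^2\,\#\{i:x_i'\in S_\ell\}\le4mV. \tag{6.6}$$
For the first inequality, note that the sum has mean at least $mE\ge Ck$ and that each point contributes at most $k/3$.

We realize the two samples as follows. For each $i$, draw two independent copies of $x_i$ and place them in two *slots*. Then toss a fair coin to decide which is the sample slot and which is the ghost slot. For a set $\mathcal T$ of slots, let $n(\mathcal T)$ and $n'(\mathcal T)$ count its sample and ghost slots. Since $(e^{1/3}+e^{-2/3})/2<1$, every fixed $\mathcal T$ satisfies
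$$\mathbb E_{\rm coins}\exp\big((n'(\mathcal T)-2n(\mathcal T))/3\big)\le1. \tag{6.7}$$
The same holds with $n$ and $n'$ interchanged.

**Step II (learning $F$ on the slots).** Let $\mathcal S_\ell$ be the set of slots whose points lie in $S_\ell$. We extend the exploration, giving it access to the contents of the slots but not to the coins. It maintains one additional point learner throughout.

At the end of phase $\ell$, it visits the slots of $\mathcal S_\ell$ in a fixed order. At each one it draws a symbol from $\{0,+,-\}$, with probabilities $1-\pi,\pi/2,\pi/2$, where $\pi=\omega/(2\omega+V)$. The symbol $\pm$ triggers a correction of size $t_\ell/4$ along $\pm a(x)$, where $x$ is the point in the slot.

The guide selects $0$ if the current prediction $F_{\hat u}(x)$ is within $t_\ell/4$ of $F(x)$. Otherwise it selects the valid sign. Let $M_\ell$ be the number of corrections in phase $\ell$, and $I_\ell'$ the cost of the symbols. By (6.3),
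$$\sum_\ell t_\ell^2M_\ell\lesssim\omega m,\qquad I_\ell'\le2\pi|\mathcal S_\ell|+M_\ell\log(2/\pi). \tag{6.8}$$

Let $\mathcal T_\ell$ consist of the slots of $\mathcal S_\ell$ that received the symbol $0$ and had a prediction of modulus greater than $3t_\ell/4$. In a guided run, $|F|>t_\ell/2$ on $\mathcal T_\ell$. Moreover, $\mathcal T_\ell$ contains all but at most $M_\ell$ of the slots of $\mathcal S_\ell$ at which $|F|>t_\ell$.

**Step III (change of measure).** The unguided law does not depend on the coins. Put $y=\log(4Lk/\epsilon)$, so that $ky\lesssim\omega m$. Apply (6.4) for each value of the coins, average using (6.7), and use Markov's inequality. The probability that $\mathcal B$ occurs and one of the $2L$ inequalities
$$n(\mathcal S_\ell)\le2n'(\mathcal S_\ell)+3(I_{\le\ell}+y),\qquad n'(\mathcal T_\ell)\le2n(\mathcal T_\ell)+3(I_{\le\ell}+I'_{\le\ell}+y) \tag{6.9}$$
fails is then at most $2Le^{-y}=\epsilon/(2k)$. The first inequality uses the original exploration, and the second uses the extended one.

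Suppose that (6.6) and (6.9) both hold. Then $\sum t_\ell^2|\mathcal S_\ell|\lesssim mV+B+\omega m$, so (6.8) gives
$$\sum_\ell t_\ell^2I'_\ell\lesssim B+\omega m\log(e+V/\omega).$$
Since $h$ is hidden, $\sum t_\ell^2n(\mathcal T_\ell)\le\frac{16}3m\delta$. Consequently
$$\frac{mE}2\le\sum_\ell t_\ell^2\big(n'(\mathcal T_\ell)+M_\ell\big)\lesssim m\delta+B+\omega m\log(e+V/\omega),$$
which contradicts (6.5). Therefore $\mathbb P(\mathcal B)/2\le\epsilon/(2k)$. $\square$

### 6.4 The first covering

**Lemma 6.3.** *For each $Q\ge1$ there is an exploration that covers every $h\in\mathcal C$ with*
$$B=CQ^2k\log k,\qquad V=13Q^2,\qquad E=\mathcal E(Q)/4-k^{-2}.$$

*Proof.* Use a $(2,\sqrt k)$-learner with target $\sigma$, and let $\hat f$ be the function given by its estimate. In phase $\ell$ put $\tau=t_\ell/(3Q)$. The exploration draws a bit to decide whether to continue. If it continues, it draws $x\sim\nu$ and a sign, makes a correction of size $\tau$ along $\pm a_\Delta(x)$, and repeats. If it stops, it outputs $S_\ell=\{|\hat f|>2\tau\}$.

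The guide continues as long as $\nu(|f-\hat f|>\tau)\ge k^{-3}$. It conditions $x$ on this set and selects the valid sign. Each correction costs $O(\log k)$, and the squared sizes sum to at most $k$ by Lemma 6.1. The stopping bits contribute $O(k)$ to $B$. This gives the stated value of $B$.

Up to a set of measure $k^{-3}$, we have $\{|f|>3\tau\}\subset S_\ell\subset\{|f|>\tau\}$. The value of $V$ follows from $\int f^2d\nu\le1$, and that of $E$ from (6.2). $\square$

### 6.5 The second covering

Let $\Lambda$ exceed a large universal constant, with $L\le\Lambda\le k$, and put $\Gamma=\Lambda^8$. Define
$$K(x,x')=\langle a_\Delta(x),a_\Delta(x')\rangle,\qquad\mathrm{Cap}(x)=\{x':|K(x,x')|>k/\Gamma\}.$$
We have $|K|\le k$. Since $G\le I$, we also have $\int K(x,\cdot)^2d\nu\le k$, and so
$$\nu(\mathrm{Cap}(x))\le\Gamma^2/k. \tag{6.10}$$

The next lemma shows that a set on which $f$ is large either meets some cap substantially, or has a sizeable part that is very cheap to describe.

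**Lemma 6.4.** *Let $0<t\le\sqrt k$, $\gamma=t^2/\Lambda^2$ and $n=\lceil k/(\Gamma\gamma)\rceil$. Suppose that $W\subset\{|f|>t/\Lambda\}$ satisfies*
$$\Lambda^{-1}<t^2\nu(W)\le\Lambda,\qquad\nu(W\cap\mathrm{Cap}(x))\le\frac1{\Gamma k}\quad\text{for all }x\in W.$$
*Draw independent points $z_1,\dots,z_n\sim\nu$ and fair signs $s_1,\dots,s_n$, and put*
$$S'=\Big\{x:\Big|\sum_ls_lK(x,z_l)\Big|\ge n\gamma/8\Big\}.$$
*Then $n\le5k/(\Gamma\gamma)$. Moreover, with probability at least $k^{-Cn}$,*
$$t^2\nu(S'\cap W)\ge c\Lambda^{-4},\qquad t^2\nu(S')\le C\Lambda^2\Gamma. \tag{6.11}$$

*Proof.* Put $w=\nu(W)\ge k^{-2}$. Condition on the event that $z_l\in W$ and $s_l=\operatorname{sgn}f(z_l)$ for all $l$. This event has probability $(w/2)^n$, so it suffices to prove (6.11) with conditional probability at least $c$.

Let $v=w^{-1}\int_W\operatorname{sgn}(f)\,a_\Delta\,d\nu$. Pairing $v$ with $\sigma$ gives $\|v\|^2\ge\gamma$. Since $G\le I$, we also have $\|v\|^2\le1/w\le\Lambda t^2$.

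Under $\nu(\cdot\,|W)$, the function $\operatorname{sgn}(f)F_v$ has mean $\|v\|^2$ and second moment at most $\|v\|^2/w$. Let $W_0=W\cap\{|F_v|\ge\gamma/2\}$. The Paley–Zygmund inequality gives $\nu(W_0)/w\ge w\|v\|^2/4$, and hence
$$t^2\nu(W_0)\ge\tfrac14\Lambda^{-4}. \tag{6.12}$$

Fix $x\in W_0$, and put $\zeta_l=s_lK(x,z_l)\mathbf 1\{z_l\notin\mathrm{Cap}(x)\}$. We have
$$\mathbb E\,s_lK(x,z_l)=F_v(x),\qquad\mathbb P(z_l\in\mathrm{Cap}(x))\le\frac{\Lambda t^2}{\Gamma k}.$$
Therefore
$$|\zeta_l|\le k/\Gamma,\qquad|\mathbb E\zeta_l|\ge\gamma/2-\Lambda t^2/\Gamma\ge\gamma/4.$$
In particular $k/(\Gamma\gamma)\ge1/4$, which proves the bound on $n$.

Let $\zeta=\sum_l\zeta_l$. Then $|\mathbb E\zeta|\ge n\gamma/4$ and $|\zeta_l-\mathbb E\zeta_l|\le2n\gamma\le8|\mathbb E\zeta|$. By independence,
$$\mathbb E(\zeta-\mathbb E\zeta)^4\le3(\operatorname{Var}\zeta)^2+64(\mathbb E\zeta)^2\operatorname{Var}\zeta.$$
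Thus $\mathbb E\zeta^4\lesssim(\mathbb E\zeta^2)^2$, and Paley–Zygmund gives $\mathbb P(|\zeta|\ge n\gamma/8)\ge c_0$ for a universal $c_0>0$. The probability that some $z_l$ lies in $\mathrm{Cap}(x)$ is at most $5\Lambda^3/\Gamma^2\le c_0/2$. Hence $\mathbb P(x\in S')\ge c_0/2$ for every $x\in W_0$.

It follows that $\nu(S'\cap W_0)\ge c_0\nu(W_0)/4$ with probability at least $c_0/4$. By (6.12), this is the first inequality in (6.11).

Finally, $\mathbb E\|\sum_ls_la_\Delta(z_l)\|^2\le n^2\|v\|^2+nk$. Using $G\le I$ and $k/n\le\Gamma\gamma$, we obtain
$$\mathbb E\,t^2\nu(S')\le\frac{64t^2}{\gamma^2}\Big(\|v\|^2+\frac kn\Big)\le64(\Lambda^5+\Lambda^2\Gamma).$$
By Markov's inequality, the second inequality in (6.11) fails with probability at most $c_0/8$ when $C$ is large. $\square$

**Lemma 6.5.** *Let $H\ge1$ and $q=\log(2\Gamma H)$. There is an exploration that covers every $h\in\mathcal C$ satisfying $\int F^2d\nu\le\Lambda$ and $\|h\|^2\le H$, with*
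$$B=C(qk\log k+k\lambda\log\Lambda),\qquad V=C\Lambda^{16},\qquad E=\mathcal E(\Lambda)/4-2.$$

*Proof.* The exploration maintains two learners, both with target $h$, and never resets either. The first is a point learner, whose estimate gives a function $\tilde F$. The second, the *main learner*, has parameters $q$ and $R=\sqrt\mu(2\Gamma k/\mu)^{1/q}$. Its estimate gives a function $\hat F$.

**Step I (averaged examples).** Suppose that a function $\psi$ satisfies
$$\int|\psi|\,d\nu=1,\qquad\int\psi^2d\nu\le2\Gamma k,\qquad\int\psi\,(F-\hat F)\,d\nu\ge t/4. \tag{6.13}$$
The vector $b=\int\psi a\,d\nu$ has $\|b\|_{l^\infty}\le\sqrt\mu$. Since $G\le I$, it also has $\|b\|^2\le2\Gamma k$. Thus $\|b\|_{l^q}\le R$, and a correction of size $t/4$ along $b$ is valid for the main learner.

By interpolation, $\|h\|_{l^p}\le(k/\mu)^{1/2-1/q}H^{1/q}$, so $R\|h\|_{l^p}\le e\sqrt k$. Lemma 6.1 now shows that, over all corrections of the main learner,
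$$\sum t^2\lesssim qk. \tag{6.14}$$

**Step II (training the main learner).** In phase $\ell$ write $t=t_\ell$. The exploration repeatedly draws one of four instructions uniformly at random: (i), (ii), (iii), or stop. We describe each instruction together with the guide's rule for selecting it.

*Instruction (i).* Put $Y=\{|\hat F|\ge t/2\}$ and $\psi=-\operatorname{sgn}(\hat F)\mathbf 1_Y/\nu(Y)$, and correct the main learner as in Step I. The guide selects (i) whenever $t^2\nu(Y)>16\Lambda$. In that case (6.13) holds, because
$$\int\psi\,(F-\hat F)\,d\nu\ge t/2-\sqrt{\Lambda/\nu(Y)}\ge t/4.$$

*Instruction (ii).* Put $Z=\{|F|>t,\ |\hat F|<t/2\}$, and call a point $z$ *rich* if $\nu(Z\cap\mathrm{Cap}(z))\ge1/(\Gamma k)$. If (i) does not apply and the rich points have measure at least $k^{-2}$, the guide selects (ii). The exploration draws $z\sim\nu$, and the guide conditions it to be rich.

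The point learner is then trained on this cap. Let $\nu_z=\nu(\cdot\,|\mathrm{Cap}(z))$. The exploration repeatedly draws a continuation bit, an integer $i\ge0$ with probability $2^{-i-1}$, a point $x\sim\nu_z$ and a sign. It then makes a correction of size $2^it/16$ along $\pm a(x)$. The guide continues as long as some $i$ satisfies
$$\nu_z\big(|F-\tilde F|>2^it/16\big)>4^{-i}/(8\Gamma^3).$$
It selects the least such $i$, a point of the corresponding set, and the valid sign. This costs at most $C4^i\log\Gamma$. By (6.3), the total contribution of these corrections to $B$, over all caps and phases, is $O(k\lambda\log\Lambda)$.

When this loop stops, let $\Xi=\mathrm{Cap}(z)\cap\{|F-\tilde F|>t/16\}$. By (6.10) and summation over $i$,
$$\nu(\Xi)\le\frac1{8\Gamma k},\qquad\int_\Xi|F-\tilde F|\,d\nu\le\frac t{32\Gamma k}.$$
The exploration now puts
$$Y=\mathrm{Cap}(z)\cap\{|\tilde F-\hat F|\ge7t/16\},\qquad\psi=\operatorname{sgn}(\tilde F-\hat F)\mathbf 1_Y/\nu(Y),$$
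and corrects the main learner as in Step I. The set $Y$ contains $(Z\cap\mathrm{Cap}(z))\setminus\Xi$, so $\nu(Y)\ge1/(2\Gamma k)$. Moreover,
$$\int\psi\,(F-\hat F)\,d\nu\ge\frac{7t}{16}-\frac t{16}-\frac t{16}\ge\frac t4.$$
Hence (6.13) holds again.

By (6.14), instructions (i) and (ii) are used finitely often. Apart from the point corrections already counted, each use costs $O(\log k)$. Their total contribution to $B$ is therefore $O(qk\log k)$.

**Step III (covering what remains).** Once neither instruction applies, the guide uses neither again in this phase. The output $S_\ell$ is $\{|\hat F|\ge t/2\}$, enlarged by the sets added below. Initially $t^2\nu(S_\ell)\le16\Lambda$.

*Instruction (iii).* Draw a set $S'$ as in Lemma 6.4 and add it to $S_\ell$.

Let $W$ be the set of points in $\{|F|>t,\ |f|>t/\Lambda\}$ that are neither rich nor in the current $S_\ell$. Then $W\subset Z$ and $t^2\nu(W)\le\Lambda$. As long as $t^2\nu(W)>1/\Lambda$, Lemma 6.4 applies, and the guide selects (iii) and conditions on (6.11). Otherwise the guide stops the phase.

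Each use of (iii) reduces $t^2\nu(W)$ by at least $c\Lambda^{-4}$. There are thus $O(\Lambda^5)$ uses per phase, and $O(\Lambda^6)$ in all. Each contributes
$$O(t^2n\log k)=O(\Lambda^2\Gamma^{-1}k\log k)$$
to $B$, and $O(\Lambda^2\Gamma)$ to $V$. Since $\Gamma=\Lambda^8$, and the stop instructions contribute $O(k)$ to $B$, we obtain the stated values of $B$ and $V$.

At the end of the phase, the part of $\{|F|>t,\ |f|>t/\Lambda\}$ outside $S_\ell$ has measure at most $1/(\Lambda t^2)+k^{-2}$. Multiply by $t^2$ and sum over the $L\le\Lambda$ phases. With (6.2), this gives the stated value of $E$. $\square$

### 6.6 Proof of Theorem 5.1

We apply Proposition 6.2 fewer than $k$ times, each time with $E$ equal to the right-hand side of (6.5). All the resulting conclusions hold together with probability at least $1-\epsilon$. Suppose that they hold and that some $h\in\mathcal C$ is hidden.

**Step I.** The trivial exploration $S_\ell=X$ covers $h$ with $B=0$, $V=k$ and $E=(\int F^2d\nu-t_L^2)/4$. Hence $\int F^2d\nu\lesssim\log k$. Fix $\Lambda=C_1\log k$, with $C_1$ universal and so large that
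$$\int F^2d\nu\le\Lambda/8,\qquad L\le\Lambda.$$
As $k\ge1/\delta$, the other requirements on $\Lambda$ in §6.5 hold when $\delta$ is small.

In case (a) put $H=k$, which bounds $\|h\|^2$ since $\|h\|\le\|h\|_{l^1}$. In case (b) put $H=\Lambda$, which bounds $\|h\|^2$ since $\|h\|^2\le2\int F^2d\nu$. Then $q=\log(2\Gamma H)$ is $O(\log k)$ in case (a) and $O(\log\log k)$ in case (b). In both cases, taking $C$ large in the hypothesis ensures that
$$q\kappa^2+\omega\kappa\log\Lambda\le\delta. \tag{6.15}$$

**Step II.** For each $Q\in\{1,2,4,\dots\}$ with $Q\le2\Lambda$, Lemma 6.3 and Proposition 6.2 give
$$\mathcal E(Q)\lesssim\delta+Q^2\kappa+\omega\log(e+13Q^2/\omega)\lesssim\sqrt\delta\log(2Q)+Q^2\kappa. \tag{6.16}$$
Lemma 6.5 and Proposition 6.2 give
$$\mathcal E(\Lambda)\lesssim1+q\kappa+\omega\log\Lambda. \tag{6.17}$$

**Step III.** Put $Q_0=\sqrt\delta/\kappa\ge1$. We split $\int|fF|\,d\nu$ into five parts, restricting to $|F|>t_L$ in the last three.

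- The set $\{|F|\le t_L\}$ contributes at most $1/8$.
- The set $\{|F|>\Lambda|f|\}$ contributes at most $\Lambda^{-1}\int F^2d\nu\le1/8$.
- The set $\{|F|\le|f|\}$ contributes at most $\sqrt{\mathcal E(1)}\lesssim\delta^{1/4}$.
- The set $\{1<|F|/|f|\le\min(Q_0,\Lambda)\}$ contributes at most $\sum2\mathcal E(Q)/Q$, summed over powers of two with $2\le Q\le2\min(Q_0,\Lambda)$. By (6.16), this is $O(\sqrt\delta+Q_0\kappa)=O(\sqrt\delta)$.
- The set $\{Q_0<|F|/|f|\le\Lambda\}$ contributes at most $\mathcal E(\Lambda)/Q_0$. By (6.15) and (6.17), this is $O(\sqrt\delta)$.

By (6.1), we conclude that $1\le\frac14+C\delta^{1/4}$, with $C$ independent of $\delta$. This is false for small $\delta$. Hence no vector is hidden. $\square$

## 7 Proof of the lower bound

Subgroups are a familiar source of lower bounds for Fourier and Walsh sampling [3, 8]. Here we use them to represent the indicator of a typical set of about $\log r$ cells with $l^1$ cost one outside $\Delta$, up to a factor that is constant on the samples. The cost of the same indicator on $\Delta$ is of order $\sqrt{\log r}$.

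*Proof of Theorem 4.2.* Write $r=2^d$, and identify $\{1,\dots,N\}$ with $\mathbb F_2^d\times Z$, where $Z=\mathbb F_2^{\log_2(N/r)}$. We give this set the uniform probability measure. In both examples, the first $r$ columns are $N^{-1/2}\varphi_\alpha$, where
$$\varphi_\alpha(b,z)=(-1)^{\alpha\cdot b},\qquad\alpha\in\mathbb F_2^d.$$

**Step I (part (ii)).** Let $U_2$ be a direct sum of normalized $N\times N$ Walsh matrices. If $|\Omega|<r\log_2(N/r)$, some cell $\{b_0\}\times Z$ contains fewer than $\dim Z$ samples. There is then a nonzero $u\in Z$ orthogonal to the $z$-coordinates of all of them.

The functions $\mathbf 1\{b=b_0\}$ and $\mathbf 1\{b=b_0\}(-1)^{u\cdot z}$ agree on $\Omega$. Their Walsh coefficients lie in $\Delta$ and outside $\Delta$ respectively, and both coefficient vectors have $l^1$ norm one.

**Step II (the construction for part (i)).** Put $n=\lfloor d/2\rfloor$ and $s=\lfloor d/32\rfloor$. Let $Q$ be the largest power of two strictly below $T^{-1}\sqrt{s/3}$. For large $r$ we have $2\le Q\le|Z|$. Fix a set $Z_0\subset Z$ of density $1/Q$ and a set $B\subset\mathbb F_2^d$ of size $2^{\lfloor d/8\rfloor}$. For a labelling $\iota:B\to\mathbb F_2^n$, to be chosen below, define
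$$\varphi_u'(b,z)=\mathbf 1_B(b)\,(-1)^{u\cdot\iota(b)}\big(\mathbf 1_{Z_0}(z)-1/Q\big),\qquad u\in\mathbb F_2^n.$$
These functions are bounded by one and are orthogonal to every $\varphi_\alpha$. Their Gram matrix has trace at most $2^n|B|/r\le1$.

Let $A$ be the $N\times N$ matrix whose columns are the $N^{-1/2}\varphi_\alpha$, then the $N^{-1/2}\varphi'_u$, and then zeros. By the above, $\|A\|\le1$. With $N'=16N^2$, the matrix
$$\begin{pmatrix}A&(I-AA^*)^{1/2}\\(I-A^*A)^{1/2}&-A^*\end{pmatrix}\oplus I_{N'-N}$$
is unitary on $\mathbb C^N\oplus\mathbb C^{N'}$.

We next make its other entries small. Let $H_2$ be the normalized $2\times2$ Walsh matrix, and let $W$ and $W'$ be the $N'\times N'$ tensor powers of $H_2$ and of $\operatorname{diag}(1,\mathrm i)H_2$. All entries of $W$, $W'$ and $WW'$ have modulus $(N')^{-1/2}$.

Multiply the unitary above by $I_N\oplus W$ on the left and by $I_N\oplus W'$ on the right. The block $A$ is unchanged. The entries of the off-diagonal blocks are at most $\sqrt{N/N'}$ in modulus, and those of the lower diagonal block are at most $(N')^{-1/2}+2N/N'$. Both numbers are less than $N^{-1/2}$.

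Let $U_1$ be the direct sum of this matrix with infinitely many copies of $W$. Then $\upsilon(U_1)=N^{-1/2}$. In both examples the first $r$ columns are supported in the first $N$ rows. Thus $U_i^*P_NU_iP_\Delta=P_\Delta$, and both left-hand sides in (3.1) vanish.

**Step III (unobserved parts of cells).** Let $m_0=\lfloor rQd/200\rfloor$, so that $m_0\ge cT^{-1}r\log^{3/2}r$. Form $\Omega'$ by selecting each index independently with probability $\theta=2m_0/N$, which is at most $1/2$ for large $r$. Except with probability $2/m_0$, we have $|\Omega'|\ge m_0$. For any $m\le m_0$ we may then couple $\Omega$ to lie inside $\Omega'$.

Call $b\in B$ *empty* if $\Omega'$ misses $\{b\}\times Z_0$. These events are independent, and each has probability
$$(1-\theta)^{N/(rQ)}\ge e^{-4m_0/(rQ)}\ge2^{-d/32}.$$
The expected number of empty $b$ is therefore at least $2^{3d/32-1}$. By Chebyshev's inequality, there are at least $2^s$ of them, except with probability $O(2^{-3d/32})$. In that case choose, by a fixed rule, a linearly independent set $S$ of $s$ empty elements.

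Now draw the labels $\iota(b)$ uniformly and independently of one another and of $\Omega'$. The probability that some $b\in B\setminus S$ has $\iota(b)\in\operatorname{span}\iota(S)$ is at most $|B|2^{s-n}=O(2^{-d/3})$. By averaging, there is a fixed labelling such that, with probability at least $1-r^{-c}$ over $\Omega'$, the coupling succeeds, the set $S$ exists, and
$$\{b\in B:\iota(b)\in\operatorname{span}\iota(S)\}=S. \tag{7.1}$$
We use this labelling in the definition of $U_1$.

**Step IV (the two signals).** Let $x$ be the coefficient vector of $\mathbf 1_S(b)$ in the system $\{\varphi_\alpha\}$. Since $S$ is linearly independent, $\|x\|_{l^1}$ is the expected modulus of a sum of $s$ independent signs. Comparing second and fourth moments gives
$$\|x\|_{l^1}\ge\sqrt{s/3}>TQ.$$

By (7.1), the average of $\varphi'_u$ over all $u$ orthogonal to $\iota(S)$ equals
$$\mathbf 1_S(b)\big(\mathbf 1_{Z_0}(z)-1/Q\big).$$
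Every element of $S$ is empty, so this function equals $-\mathbf 1_S(b)/Q$ on $\Omega$. Let $x'$ be $-Q$ times the uniform probability vector on the corresponding columns. Then $x'$ is supported outside $\Delta$, $\|x'\|_{l^1}=Q$, and $P_\Omega U_1x'=P_\Omega U_1x$. $\square$
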